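\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bs}{\boldsymbol}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{o_{\mathrm{P}}}
\newcommand{\Op}{O_{\mathrm{P}}}
\newcommand{\A}{\bs{A}}\newcommand{\B}{\bs{B}}\newcommand{\V}{\bs{V}}
\newcommand{\x}{\bs{x}}\newcommand{\w}{\bs{w}}\newcommand{\p}{\bs{p}}
\newcommand{\n}{\bs{n}}\newcommand{\e}{\bs{e}}
\newcommand{\bu}{\bs{u}}\newcommand{\br}{\bs{r}}\newcommand{\bb}{\bs{b}}
\newcommand{\bc}{\bs{c}}\newcommand{\bz}{\bs{\zeta}}\newcommand{\bnu}{\bs{\nu}}
\newcommand{\ty}{\tilde{\bs{y}}}\newcommand{\tw}{\tilde{\bs{w}}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cQ}{\mathcal{Q}}
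\newcommand{\cR}{\mathcal{R}}\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Convolutional Approximate Message-Passing\\ With Gaussian Errors for $o(N)$ Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper extends the Gaussianity theorem for convolutional approximate message-passing (CAMP) from a fixed number of iterations to $o(N)$ iterations, where $N$ is the signal dimension. The tap coefficients of the Onsager correction are measured with one random probe instead of being computed from the spectrum. The price is a dither on the measurements, whose power may tend to zero. For right-orthogonally invariant sensing matrices, the estimation errors are proved to be Gaussian up to a non-asymptotic remainder that grows only as the square root of the number of iterations. The bound needs no stability condition, no regularity of the denoisers, and no limiting spectrum. For a fixed number of non-degenerate iterations, the measured taps converge to those of the original CAMP. A minimum-norm version of the algorithm attains the mean-square error of Bayes-optimal orthogonal/vector AMP for every bounded spectrum, and keeps it for $o(N)$ iterations.
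\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{pproximate} message-passing (AMP)~\cite{DMM} reduces compressed sensing to a sequence of Gaussian denoising problems. The reduction is rigorous for independent and identically distributed (i.i.d.) Gaussian sensing matrices~\cite{BM}. Orthogonal/vector AMP (OAMP/VAMP)~\cite{OAMP,VAMP,EP} achieves it for right-orthogonally invariant matrices, but needs a matrix inverse or a singular-value decomposition (SVD).

Takeuchi~\cite{CAMP} showed that a matched filter suffices. His convolutional AMP (CAMP) adds a weighted sum of all past residuals to the current one. The main theorem of~\cite{CAMP} shows that taps computed from the spectral moments make the estimation errors asymptotically Gaussian. It concerns a fixed number of iterations and separable Lipschitz denoisers. A later version is Bayes-optimal if its state evolution (SE) converges to a unique fixed point, but it may diverge for large condition numbers~\cite{BOCAMP}. Related algorithms include rotationally invariant AMP~\cite{Fan} and memory AMP~\cite{MAMP,MAMP2}, whose damping makes the SE converge. Skuratovs and Davies estimate Onsager terms from the iterates, without the spectrum~\cite{SD1} or derivatives of the denoiser~\cite{SD2}. All these analyses fix the number of iterations before the dimension $N$ grows.

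Less is known for a growing number of iterations. Cademartori and Rush~\cite{CR} proved concentration of VAMP over a sub-logarithmic number of iterations, and asked whether this range can be improved. \c{C}akmak \emph{et al.}~\cite{Cakmak} gave a finite-sample analysis of OAMP with non-separable denoisers over a fixed horizon. Li and Wei~\cite{LW} reach polynomially many iterations, but for i.i.d.\ Gaussian matrices and under conditions on the denoisers. The common obstacle is that each iteration may amplify the non-Gaussian remainder left by the preceding ones.

This paper removes the amplification by measuring the taps during the run. The results are as follows.
\begin{itemize}
\item Theorem~\ref{thm1} bounds the non-Gaussian remainder in the first $T$ iterations at finite $N$. For bounded spectra it gives Gaussianity for every $T=o(N)$. The denoisers may be arbitrary measurable maps, and the signal and noise may be deterministic. If only the second spectral moment is bounded, every $T=o(\sqrt N)$ is still covered.
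\item Theorem~\ref{thm2} shows that the recursion of CAMP can be kept. For a fixed number of iterations, the measured taps converge to those of~\cite{CAMP}.
\item Theorem~\ref{thm3} shows that a minimum-norm version progresses at least as fast as the SE of OAMP/VAMP with an explicit damping factor. No assumption on convergence or on the condition number is made.
\end{itemize}
No claim is made about the precomputed taps of~\cite{CAMP} for growing $T$. The variance of the Gaussian error is read from the iterate, and is not claimed to follow a deterministic recursion. Exact arithmetic is assumed.

Several ingredients are known. Random probes of a divergence come from Monte Carlo risk estimation~\cite{RBU}, and the splitting of Gaussian noise into independent parts is used in~\cite{OLT}. Gram--Schmidt constructions of OAMP appear in~\cite{GSO}, and the optimal combination of past messages in~\cite{LM}. The proof uses Haar conditioning~\cite{VAMP,EP} in the sequential form of~\cite{Lu}, and completes orthonormal vectors to Gaussian ones as in~\cite{LW}. The new steps are an exact integration by parts for the probe and a telescoping estimate, which together show that the errors of different iterations add in squares.

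\section{Measurement Model}
A non-zero signal $\x\in\mathbb{R}^N$ is observed through
\begin{equation}
\bs{y}=\A\x+\w\in\mathbb{R}^M .
\end{equation}
The sensing matrix is right-orthogonally invariant: $\A=\B\V^\T$, where $\V$ is a Haar orthogonal matrix independent of $(\B,\x,\w)$. After rescaling, $\mathrm{Tr}(\A^\T\A)=N$. Define
\begin{equation}
\lambda=\|\A\|^2,\qquad \mu_2=N^{-1}\mathrm{Tr}\{(\A^\T\A)^2\},
\end{equation}
where $\|\cdot\|$ is the Euclidean or the operator norm. Then $1\le\mu_2\le\lambda\le\sqrt{N\mu_2}$. Unless stated otherwise, we condition on $(\B,\x,\w)$ and regard it as deterministic. In particular, $\|\A^\T\w\|=\|\B^\T\w\|$ is deterministic.

We write $\ip{\bs a}{\bs b}=\bs a^\T\bs b$, and $P_{\mathcal S}$ for the orthogonal projection onto a subspace $\mathcal S$. Gram--Schmidt orthonormalization returns $\bs0$ for an input in the span of the earlier inputs. The letters $c$ and $C$ denote positive universal constants, and $\op$ and $\Op$ denote orders in probability as $N\to\infty$.

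\section{Convolutional AMP With Measured Taps}
\subsection{Algorithm}
Fix $\tau>0$, and draw $\bz_1,\bz_2\sim\mathcal N(\bs0,\bs I_M)$ independently of each other and of the model. The dithered measurement and the probe are
\begin{equation}
\ty=\bs y+\tau(\bz_1+\bz_2),\qquad \p=\frac{\A^\T\bz_1}{N\tau}.
\end{equation}
The algorithm starts from
\begin{equation}
\bu_0=\A^\T\ty,\qquad \br_0=\frac{\bu_0}{\ip{\p}{\bu_0}},\qquad
\Pi\bu=\bu-\ip{\p}{\bu}\br_0 .
\end{equation}
The denominator is non-zero almost surely, and $\Pi$ maps into $\p^\perp$. Iteration $t=1,\ldots,T$ computes
\begin{equation}\label{iter}
\bu_{2t-1}=\x_t=f_{t-1}(\br_{t-1}),\qquad \bu_{2t}=\A^\T(\ty-\A\hat\x_t),
\end{equation}
with a denoiser $f_{t-1}:\mathbb R^N\to\mathbb R^N$ and an estimator $\hat\x_t$. Let $\e_1,\e_2,\ldots$ be the Gram--Schmidt vectors of $\Pi\bu_1,\Pi\bu_2,\ldots$, and put
\begin{equation}
\cD_t=\mathrm{span}\{\e_1,\e_3,\ldots,\e_{2t-1}\},\qquad
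\cG_t=\mathrm{span}\{\e_2,\e_4,\ldots,\e_{2t}\},\qquad
\cR_t=\br_0+\cG_t .
\end{equation}
The iteration ends by selecting a message $\br_t\in\cR_t$. A vector $\br\in\mathrm{span}\{\bu_0,\ldots,\bu_{2t}\}$ belongs to $\cR_t$ if and only if $\ip{\p}{\br}=1$ and $\Pi\br\perp\cD_t$. These linear conditions are the Onsager correction.

The denoiser, the estimator $\hat\x_t$, and the selection may depend measurably on $\ty$ and on the vectors $\bu_j$, $\A\bu_j$ and numbers $\ip{\p}{\bu_j}$ from earlier steps. They have no other access to $\V$, $\w$, $\bz_1$, or $\bz_2$. Two rules are of particular interest.

\emph{Convolution rule.} Take $\hat\x_t=\x_t$, $\x_0=\bs0$, and
\begin{equation}\label{conv}
\br_t=\x_t+\A^\T\bs z_t,\qquad \bs z_t=\sum_{j=0}^{t}\alpha_{t,j}(\ty-\A\x_j).
\end{equation}
This is the recursion of~\cite{CAMP}, with the past residuals expanded. Since $\Pi\bu_{2j}\perp\e_{2i-1}$ for $j<i$, the condition $\br_t\in\cR_t$ becomes the triangular system
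\begin{equation}\label{taps}
\sum_{j=i}^{t}\alpha_{t,j}\ip{\e_{2i-1}}{\Pi\bu_{2j}}=-\ip{\e_{2i-1}}{\Pi\x_t},\qquad i=1,\ldots,t,
\end{equation}
after which $\ip{\p}{\br_t}=1$ determines $\alpha_{t,0}$. Should (\ref{taps}) have no solution, the shortest vector in $\cR_t$ is selected.

\emph{Minimum-norm rule.} For signals of unit power, take
\begin{gather}
\bar\x_t=P_{\cD_t}\br_0,\qquad v_t=\max\{0,1-N^{-1}\|\bar\x_t\|^2\},\qquad \bs s_t=\br_{t-1}-\bar\x_t,\nonumber\\
\hat\x_t=\bar\x_t+Nv_t\frac{\bs s_t}{\|\bs s_t\|^2},\qquad \br_t=\br_0-P_{\cG_t}\br_0 .\label{minnorm}
\end{gather}

Both rules use one product with $\A$ and one with $\A^\T$ per iteration. Neither correction needs the spectrum, the noise variance, or a derivative of $f_t$. Table~\ref{tab} compares the algorithms.

\begin{table}[t]
\centering
\caption{Complexity of $t$ iterations and proved range of Gaussianity, for $M\le N$ and bounded spectra.}
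\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
 & OAMP/VAMP~\cite{VAMP,CR} & CAMP~\cite{CAMP} & Measured taps\\\hline
Complexity & $O(M^2N+tMN)$ & $O(tMN+t^2M)$ & $O(tMN+t^2N)$\\\hline
Spectral input & SVD & moments & $\mathrm{Tr}(\A^\T\A)$\\\hline
Iterations & sub-logarithmic & fixed & $o(N)$\\\hline
\end{tabular}
\end{table}

\subsection{Gaussianity of the Errors}
Define
\begin{equation}\label{eps}
S=1+\frac{\mu_2\|\x\|^2+\|\A^\T\w\|^2}{N\tau^2},\qquad
\varepsilon=\sqrt{\frac{(T+1)\lambda S}{N}} .
\end{equation}
The following theorem applies to every rule, because $\cR_T$ contains all of $\br_0,\ldots,\br_T$.

\begin{theorem}\label{thm1}
On an extension of the probability space, there is an $N\times(T+1)$ matrix $\bs G$ with i.i.d.\ standard Gaussian elements, independent of $(\B,\x,\w)$, with the following property. Let $\ell\ge1$ be an integer with $\ell\varepsilon\le c$. With probability at least $1-Ce^{-\ell}$, we have $\|\br_0\|^2\le C\ell N\tau^2S$, and for every $\br\in\cR_T$ there is $\bs\omega\in\mathbb R^{T+1}$ with $\|\bs\omega\|\le\|\br\|/\sqrt N$ and
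\begin{equation}\label{main}
\|\br-\x-\bs G\bs\omega\|\le C\ell\varepsilon\,(\|\br\|+\|\br_0\|).
\end{equation}
\end{theorem}

For later use, the proof treats a more general process. A \emph{run} is a sequence $\bu_0=\A^\T\ty,\bu_1,\ldots,\bu_K$ whose steps are classified in advance as \emph{filter steps} or \emph{denoiser steps}. Step $0$ is a filter step. The history before step $k$ consists of $\ty$ and the triples $(\bu_j,\V^\T\bu_j,\ip{\p}{\bu_j})$ for $j<k$. In a denoiser step, $\bu_k$ is a measurable function of the history and $(\B,\x)$. In a filter step, $\V^\T\bu_k$ is such a function. Since $\A\bu=\B\V^\T\bu$ and $\V^\T\A^\T=\B^\T$, the algorithm is a run with $K=2T$. For a general run, put $T=K/2$ in (\ref{eps}).

Let $\cG$ and $\cD$ be spanned by the $\e_k$, $k\geq1$, of the filter steps and of the denoiser steps, respectively. With $\cE_{-1}=\{\bs0\}$, define
\begin{equation}
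\cE_k=\mathrm{span}\{\bu_0,\ldots,\bu_k\},\qquad
\cW_k=\cE_k+\mathrm{span}\{\x\},\qquad
\cF_k=\mathrm{span}\{\e_1,\ldots,\e_k\}=\cE_k\cap\p^\perp .
\end{equation}
Let $\n_{-1},\n_0,\ldots,\n_K$ be the Gram--Schmidt vectors of $\x,\bu_0,\ldots,\bu_K$. Those of the filter steps span a space $\cH$. The others, including $\n_{-1}=\x/\|\x\|$, span a space $\cQ$. Thus $\cW_K=\cH\oplus\cQ$. The space $\cH$ will turn out to be nearly Gaussian, but it cannot be computed without $\x$. The next lemma shows that the algorithm nevertheless keeps its errors close to $\cH$.

\begin{lemma}\label{lem}
For every run and integer $\ell\ge1$ with $\ell\varepsilon\le c$, the following hold with probability at least $1-Ce^{-\ell}$:
\begin{gather}
\ip{\p}{\bu_0}\ge\tfrac12,\qquad \|\br_0\|^2\le C\ell N\tau^2S,\label{L1}\\
|\ip{\p}{\x}|+\|P_\cQ P_\cG\|+\|P_\cH P_\cD\|+\frac{\|P_\cQ(\br_0-\x)\|}{\|\br_0\|}\le C\ell\varepsilon .\label{L2}
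\end{gather}
\end{lemma}

We first record three tools.

\emph{Haar conditioning}~\cite[Lemma~4]{VAMP}. Suppose that pairs $(\bs v_j,\V^\T\bs v_j)$ are revealed in turn. One member of each pair is a function of the earlier pairs and of variables independent of $\V$. Let $\mathcal S$ be the span of the $\bs v_j$. Given these variables and pairs, $\V^\T$ restricted to $\mathcal S^\perp$ is a uniform isometry onto $(\V^\T\mathcal S)^\perp$. This adaptive form follows by applying the cited lemma to one pair at a time.

Let $\mathfrak G_k$ be generated by $\bz_1$, $\bz_2$, $\V^\T\x$, and the history before step $k$. Revealing $\V^\T\x$ first determines $\ty$. Hence, given $\mathfrak G_k$ and on the event $\n_k\ne\bs0$, which belongs to $\mathfrak G_k$,
\begin{equation}\label{unif}
\begin{array}{ll}
\V^\T\n_k\text{ is uniform on the unit sphere of }(\V^\T\cW_{k-1})^\perp&\text{in a denoiser step},\\
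\n_k\text{ is uniform on the unit sphere of }\cW_{k-1}^\perp&\text{in a filter step}.
\end{array}
\end{equation}

\emph{Limited access to the probe.} Suppose $\bz_1=\bz'+\bz''$, where $\bz''$ has i.i.d.\ centered Gaussian elements of variance at most one and is independent of $(\V,\B,\x,\ty,\bz')$. Then
\begin{equation}\label{access}
\|P_{\cW_K}\A^\T\bz''\|^2\ \text{ is stochastically dominated by }\ \lambda\chi^2_{K+2}.
\end{equation}
Indeed, given those variables, $\bu_k$ is determined by $\ip{\bz''}{\A\bu_j}$ for $j<k$. Each Gram--Schmidt vector of $\A\bu_0,\ldots,\A\bu_K,\A\x$ is therefore determined by the coordinates of $\bz''$ along the earlier ones. Each new coordinate is thus zero or a fresh Gaussian variable. Finally, $\|P_{\cW_K}\A^\T\bz''\|^2\le\lambda\|P_{\A\cW_K}\bz''\|^2$.

\emph{Moment bounds}~\cite{Ver}. Let $\|X\|_\ell=(\mathbb E|X|^\ell)^{1/\ell}$. If $\bs m$ is uniform on the unit sphere of a subspace of dimension at least $N/2$, $\bs a$ is fixed, and $\bz$ is standard Gaussian, then
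\begin{equation}\label{mom}
\|\ip{\bs a}{\bs m}^2\|_\ell\le\frac{C\ell\|\bs a\|^2}{N},\qquad
\|\chi_j^2\|_\ell\le C\ell j,\qquad
\bigl\|\,\|\B^\T\bz\|-\sqrt N\,\bigr\|_{2\ell}\le C\sqrt{\lambda\ell}.
\end{equation}
The last bound is Gaussian concentration for a $\sqrt\lambda$-Lipschitz function with mean square $N$. By Markov's inequality, $|X|\le e\|X\|_\ell$ outside an event of probability $e^{-\ell}$. Sums over steps are first bounded by Minkowski's inequality, so only a bounded number of such events is discarded.

\begin{IEEEproof}[Proof of Lemma~\ref{lem}]
For small $c$, the hypothesis gives $K+2\le N/2$, $\ell\le N/16$, and $\lambda\ell\le c^2N$. Put $\eta=C_0\ell\varepsilon$ with a large universal $C_0$, and take $c$ so small that $\eta\le1/4$. Write
\begin{equation*}
\pi_k=\ip{\p}{\n_k},\qquad \p_k=P_{\cW_k}\p,\qquad Z=\|\B^\T\bz_2\|^2 .
\end{equation*}

\emph{Step 1: The initial message and the denoiser steps.}
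By (\ref{mom}), the bounds $Z\le CN$ and $\|\p\|^2\le C/(N\tau^2)$ hold in the norm $\|\cdot\|_\ell$, and we may assume them pointwise. We may also assume $\|\B^\T\bz_1\|^2\ge3N/4$. Expanding in the eigenvectors of $\B^\T\B$ gives $\|\A^\T\A\x\|^2\le C\ell\mu_2\|\x\|^2$. Hence both $\|\bu_0\|^2$ and $\|\B^\T(\bs y+\tau\bz_2)\|^2$ are at most $C\ell N\tau^2S$. In
\begin{equation*}
\ip{\p}{\bu_0}=\frac{\|\B^\T\bz_1\|^2}{N}+\frac{\ip{\bz_1}{\B\B^\T(\bs y+\tau\bz_2)}}{N\tau},
\end{equation*}
the last term is Gaussian given $(\V,\bz_2)$, with variance at most $C\ell\lambda S/N$. We may thus assume that its modulus is at most $C\ell\varepsilon\le1/4$. This proves (\ref{L1}).

The vector $\V^\T\p$ is a function of $\bz_1$. By (\ref{unif}) and (\ref{mom}), $\|\pi_k^2\|_\ell\le C\ell/(N\tau)^2$ in every denoiser step. The same holds for $k=-1$. Therefore $\|P_\cQ\p\|^2\le C\ell(K+2)/(N\tau)^2$. Since $1=\ip{\p_0}{\br_0}\le\|\p_0\|\|\br_0\|$ and $\|\x\|^2\le N\tau^2S$, we obtain
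\begin{equation}\label{A1}
\|P_\cQ\p\|\le\eta\|\p_0\|,\qquad|\ip{\p}{\x}|\le\eta .
\end{equation}

\emph{Step 2: Integration by parts in a filter step.}
Let $\rho_k=\|\x-P_{\cE_k}\x\|^2$. As long as $\rho_k>0$, define $\bnu_k=(\x-P_{\cE_k}\x)/\rho_k$ and $\bb_k=\bnu_k+\p_k$. The vector $\bnu_k$ is the only vector in $\cW_k$ that is orthogonal to $\cE_k$ and has inner product one with $\x$. Hence $P_{\cW_{k-1}}\bnu_k=\bnu_{k-1}$. With $\kappa_k=-\ip{\bnu_k}{\n_k}$, it follows that
\begin{equation}\label{b}
\bb_k=\bb_{k-1}+\Delta_k\n_k,\qquad\Delta_k=\pi_k-\kappa_k,\qquad
\cF_k=\cW_k\cap\{\bb_k,\p_k\}^\perp .
\end{equation}

Call a filter step $k$ \emph{active} if $\rho_{k-1}>0$ and $\bu_k\notin\cE_{k-1}$. This event is determined by the history, and step $0$ is active almost surely. For an active step, put $\rho=\rho_{k-1}$, $N'=N-\dim\cE_{k-1}$, and
\begin{equation*}
\bar\rho_k=\min\{\rho,N\tau^2\},\qquad Y_k=\tau^{-1}\ip{\bz_2}{\A\n_k}-(N'-2)\kappa_k .
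\end{equation*}
Let $X=\bar\rho_kY_k^2$ if the step is active, and $X=0$ otherwise. We claim that
\begin{equation}\label{stein}
\|X\|_\ell\le C\ell\lambda N .
\end{equation}

Let $\mathfrak F_k$ be generated by $\bz_1$ and the history before step $k$. Consider first the reference law under which $\V$, $\bz_1$, and $\ty$ are independent and $\ty$ is standard Gaussian. By Haar conditioning, $\bs s=\V^\T(\x-P_{\cE_{k-1}}\x)$ is then, given $\mathfrak F_k$, uniform on the sphere of radius $\sqrt\rho$ in $(\V^\T\cE_{k-1})^\perp$. Up to a factor depending only on $\ty$, the true law has density $\exp(-\|\bz_2\|^2/2)$ with respect to the reference law, where
\begin{equation*}
\bz_2=\tau^{-1}(\ty-\w-\tau\bz_1-\A P_{\cE_{k-1}}\x-\B\bs s).
\end{equation*}
Every term here except $\B\bs s$ is $\mathfrak F_k$-measurable. By Bayes' rule, the true conditional law of $\bs s$ on the sphere has density proportional to $\exp(-\|\bz_2\|^2/2)$.

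Let $\bs m$ be the normalized projection of $\V^\T\bu_k$ onto $(\V^\T\cE_{k-1})^\perp$, which is $\mathfrak F_k$-measurable. Write $\bs s=\sqrt\rho\,(\bs m\cos\theta+\bs m'\sin\theta)$ with a unit vector $\bs m'\perp\bs m$. Given $\mathfrak F_k$ and $\bs m'$, the angle $\theta\in(0,\pi)$ has density proportional to $e^{-\Psi}$, where
\begin{equation*}
\Psi(\theta)=\tfrac12\|\bz_2\|^2-(N'-2)\ln\sin\theta .
\end{equation*}
In particular, $\rho_k=\rho\sin^2\theta>0$ and $\n_k\ne\bs0$ almost surely. Moreover,
\begin{equation*}
\V^\T\n_k=\bs m\sin\theta-\bs m'\cos\theta=-\frac1{\sqrt\rho}\frac{d\bs s}{d\theta},\qquad
\V^\T\bnu_k=\frac{\bs m'}{\sqrt\rho\sin\theta},\qquad
\kappa_k=\frac{\cot\theta}{\sqrt\rho}.
\end{equation*}
Differentiation gives $\Psi'=\sqrt\rho\,Y_k$ and
\begin{align*}
\Psi''&=\frac{\rho\|\A\n_k\|^2}{\tau^2}+\frac{\ip{\bz_2}{\B\bs s}}{\tau}+(N'-2)(1+\cot^2\theta)\\
&\le\frac{\rho\lambda}{\tau^2}+2N+\frac{5\rho Z}{N\tau^2}+\frac{4\Psi'^2}{N}.
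\end{align*}
The inequality uses $\sqrt{\rho Z}/\tau\le N+\rho Z/(N\tau^2)$, the identity $(N'-2)\cot\theta=\sqrt\rho\ip{\bz_2}{\A\n_k}/\tau-\Psi'$, and $N'-2\ge N/2$. Consequently,
\begin{equation*}
(\bar\rho_k/\rho)\Psi''\le3\lambda N+5Z+4X/N .
\end{equation*}
Let $\mathbb E_\theta$ be the conditional expectation over $\theta$. Because $N'-2>2\ell$, integration by parts has no boundary terms and gives $\mathbb E_\theta[\Psi'^{2\ell}]=(2\ell-1)\mathbb E_\theta[\Psi'^{2\ell-2}\Psi'']<\infty$. Multiply by $(\bar\rho_k/\rho)^\ell$ and use $8\ell/N\le1/2$ to get
\begin{equation*}
\mathbb E_\theta[X^\ell]\le4\ell\,\mathbb E_\theta[X^{\ell-1}(3\lambda N+5Z)].
\end{equation*}
H\"older's inequality yields $\mathbb E_\theta[X^\ell]\le(4\ell)^\ell\mathbb E_\theta[(3\lambda N+5Z)^\ell]$. Taking expectations proves (\ref{stein}).

\emph{Step 3: Summation over the filter steps.}
Let $\sum'$ denote a sum over the active steps. Eliminating $\kappa_k$ from $\Delta_k$ gives
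\begin{equation*}
N\Delta_k=\frac{\ip{\bz_1-\bz_2}{\A\n_k}}{\tau}+\frac{N}{N'-2}Y_k-\frac{N-N'+2}{N'-2}\,\frac{\ip{\bz_2}{\A\n_k}}{\tau}.
\end{equation*}
By (\ref{access}) with $\bz''=(\bz_1-\bz_2)/2$, the squares of the first terms sum to at most $C\ell\lambda(K+2)/\tau^2$. The squares of the last terms sum to at most $C(K+2)^2Z/(N\tau)^2\le C(K+2)/\tau^2$. Using $\bar\rho_k\le N\tau^2$ for these two terms and (\ref{stein}) for the middle one, we obtain
\begin{equation*}
{\sum}'\bar\rho_k\Delta_k^2\le C\ell\lambda(K+2)/N .
\end{equation*}
The norm $\|\bb_k\|$ is non-decreasing, and $\|\bb_{-1}\|=|1+\ip{\p}{\x}|/\|\x\|\ge1/(2\|\x\|)$. Hence $1/(N\tau^2)\le4S\|\bb_{k-1}\|^2$. Also, $\rho_{k-1}^{-1/2}=\|\bnu_{k-1}\|\le\|\bb_{k-1}\|+\|\p\|$. These bounds give $1/\bar\rho_k\le CS\|\bb_{k-1}\|^2$, and therefore
\begin{equation}\label{A2}
{\sum}'\frac{\Delta_k^2}{\|\bb_{k-1}\|^2}\le\eta^2 .
\end{equation}

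\emph{Step 4: The errors add in squares.}
The rest of the proof is deterministic. Since $\bb_{-1}\in\cQ$, (\ref{A2}) implies $\|P_\cH\bb_k\|^2=\sum'_{j\le k}\Delta_j^2\le\eta^2\|\bb_k\|^2$. Together with (\ref{A1}), this gives $|\ip{\bb_k}{\p_k}|\le2\eta\|\bb_k\|\|\p_k\|$ for $k\ge0$. The component $\bb_k^\perp$ of $\bb_k$ orthogonal to $\p_k$ thus has norm at least $\|\bb_k\|/2$.

For $k\ge1$, define
\begin{equation*}
\bc_k=\frac{\|\p_{k-1}\|}{\|\p_k\|}\left(\n_k-\frac{\pi_k\p_{k-1}}{\|\p_{k-1}\|^2}\right)\in\cW_k\cap\p^\perp .
\end{equation*}
The non-zero $\bc_k$ are orthonormal. Because $\pi_k^2=\|\p_k\|^2-\|\p_{k-1}\|^2$, the following sum telescopes:
\begin{equation}\label{tel}
\sum_{\text{filter }k\ge1}\|P_\cQ\bc_k\|^2\le\|P_\cQ\p\|^2\sum_{k\ge1}\left(\frac1{\|\p_{k-1}\|^2}-\frac1{\|\p_k\|^2}\right)\le\eta^2 .
\end{equation}
While $\rho_k>0$, put $\gamma_k=\ip{P_\cH\bb_k}{\bc_k}$. For $j\le k$ we also have $\gamma_j=\ip{P_\cH\bb_k}{\bc_j}$. Bessel's inequality gives $\sum_{1\le j\le k}\gamma_j^2\le\sum'_{j\le k}\Delta_j^2$ for every such $k$. The weights $\|\bb_{k-1}\|^{-2}$ are non-increasing, so summation by parts and (\ref{A2}) yield
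\begin{equation}\label{abel}
\sum_{k\ge1:\,\rho_k>0}\frac{\gamma_k^2}{\|\bb_{k-1}\|^2}\le\eta^2 .
\end{equation}

Consider a filter step $k\ge1$ with $\e_k\ne\bs0$. If $\rho_{k-1}=0$, then $\cF_k=\cW_k\cap\p^\perp$ and $\e_k=\pm\bc_k$. Otherwise the step is active. By (\ref{b}), the vector
\begin{equation*}
\bc_k-\ip{\bb_k}{\bc_k}\frac{\bb_{k-1}^\perp}{\|\bb_{k-1}^\perp\|^2}
\end{equation*}
lies in $\cF_k$ and is orthogonal to $\cF_{k-1}$. It is thus a multiple of $\e_k$. Its norm is at least one, since $\bc_k\perp\bb_{k-1}^\perp$. Using $\ip{\bb_k}{\bc_k}=\gamma_k+\ip{\bb_{k-1}}{P_\cQ\bc_k}$, we find
\begin{equation*}
\|P_\cQ\e_k\|\le3\|P_\cQ\bc_k\|+\frac{2|\gamma_k|}{\|\bb_{k-1}\|}.
\end{equation*}
By (\ref{tel}) and (\ref{abel}), the Frobenius norm of $P_\cQ P_\cG$ is at most $5\eta$.

In a filter step $k\ge1$, the vectors $\n_k$ and $\e_k$ vanish together, and $\n_0\neq\bs0$. Hence $\dim\cH=\dim\cG+1$. The spaces $\cG$, $\cD$, and $\mathrm{span}\{\p_K\}$ are mutually orthogonal, so
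\begin{equation*}
\|P_\cH P_\cD\|^2\le\mathrm{Tr}(P_\cH P_\cD)\le\dim\cH-\mathrm{Tr}(P_\cH P_\cG)-\frac{\|P_\cH\p_K\|^2}{\|\p_K\|^2}\le26\eta^2 .
\end{equation*}
Finally, $\ip{\bb_0}{\br_0}=1$, $\bb_0=\bnu_{-1}+\p_{-1}+\Delta_0\n_0$, and $P_\cQ\br_0=\ip{\bnu_{-1}}{\br_0}\x$. Therefore
\begin{equation*}
\|P_\cQ(\br_0-\x)\|\le(|\ip{\p}{\x}|+|\Delta_0|\|\x\|)\|\br_0\|\le3\eta\|\br_0\|,
\end{equation*}
where we used $|\Delta_0|\le\eta\|\bb_{-1}\|\le2\eta/\|\x\|$. This completes the proof of (\ref{L2}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
For each filter step with $\n_k\ne\bs0$, define
\begin{equation*}
\bs g_k=\chi_k\n_k+\sum_{j=-1}^{k-1}\Gamma_{jk}\n_j .
\end{equation*}
Here the $\Gamma_{jk}$ are fresh standard Gaussian variables, and $\chi_k$ is the norm of the first $N-\dim\cW_{k-1}$ elements of a fresh standard Gaussian vector. If $\n_k=\bs0$, let $\bs g_k$ be a fresh standard Gaussian vector. By (\ref{unif}), $\bs g_k\sim\mathcal N(\bs0,\bs I_N)$ given $\mathfrak G_k$ and the earlier $\bs g_j$. Thus $\bs G=(\bs g_0,\bs g_2,\ldots,\bs g_{2T})$ has i.i.d.\ standard Gaussian elements, whatever the value of $(\B,\x,\w)$.

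The triangular array $\bs\Gamma$ is a conditional expectation of a full Gaussian matrix, so $\mathbb E\|\bs\Gamma\|\le2\sqrt{K+2}$. Each $\chi_k$ lies between chi variables with $N-K-1$ and $N$ degrees of freedom. Gaussian concentration and a union bound give
\begin{equation*}
\|\bs\Gamma\|+\max_k|\chi_k-\sqrt N|\le C\sqrt{K+2+\ell}\le C\ell\varepsilon\sqrt N
\end{equation*}
with probability at least $1-Ce^{-\ell}$. For $\br\in\cR_T$, set $\omega_t=\ip{\n_{2t}}{\br}/\sqrt N$. Then $\|\bs\omega\|\le\|\br\|/\sqrt N$ and $\|\bs G\bs\omega-P_\cH\br\|\le C\ell\varepsilon\|\br\|$. Since $\x\in\cQ$ and $\br-\br_0\in\cG$,
\begin{equation}\label{split}
\br-\x-P_\cH\br=P_\cQ(\br-\x)=P_\cQ(\br_0-\x)+P_\cQ P_\cG(\br-\br_0).
\end{equation}
Lemma~\ref{lem} bounds the right-hand side and proves (\ref{main}).
\end{IEEEproof}

The vector $\bs\omega$ depends on $\bs G$. The next corollary shows that this does not affect any Lipschitz statistic of the error.

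\begin{corollary}\label{cor1}
Suppose that $\mu_2\|\x\|^2+\|\A^\T\w\|^2=O(N)$, $\tau\le1$, and $(T+1)\lambda=o(N\tau^2)$. Let $\Phi:\mathbb R^N\to\mathbb R$ be $1$-Lipschitz; it may depend on $N$ and $\x$. Then, for every fixed $R>0$,
\begin{equation}
\sup_{\br\in\cR_T,\ \|\br\|\le R\sqrt N}\left|\Phi(\br-\x)-\mathbb E_{\bs g}\Phi\!\left(\frac{\|\br-\x\|}{\sqrt N}\bs g\right)\right|=\op(\sqrt N),
\end{equation}
where the expectation is over $\bs g\sim\mathcal N(\bs0,\bs I_N)$ only.
\end{corollary}
\begin{IEEEproof}
We have $\varepsilon\to0$, $T=o(N)$, and $\|\br_0\|=\Op(\sqrt N)$. Theorem~\ref{thm1} gives $\|\br-\x-\bs G\bs\omega\|=\op(\sqrt N)$ uniformly, with $\|\bs\omega\|\le R$. All singular values of $\bs G/\sqrt N$ tend to one in probability, so $\|\bs\omega\|=\|\br-\x\|/\sqrt N+\op(1)$. Fix $\gamma\in(0,R)$. For each fixed $\bs\omega$ in the ball of radius $R$,
\begin{equation*}
\mathbb P\bigl(|\Phi(\bs G\bs\omega)-\mathbb E_{\bs g}\Phi(\|\bs\omega\|\bs g)|>\gamma\sqrt N\bigr)\le2e^{-\gamma^2N/(2R^2)} .
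\end{equation*}
The ball has a $\gamma$-net of at most $(3R/\gamma)^{T+1}=e^{o(N)}$ points. Take a union bound over the net, extend it by Lipschitz continuity, and let $\gamma\to0$.
\end{IEEEproof}

Under the first assumption of Corollary~\ref{cor1}, let $T+1=o(N/\lambda)$ and choose $\tau=\{(T+1)\lambda/N\}^{1/4}$. Then $\varepsilon=O(\tau)$, so the remainder and the dither vanish together. This covers $T=o(N)$ for bounded $\lambda$, and $T=o(\sqrt N)$ for bounded $\mu_2$. If $\varepsilon\ln N\to0$, taking $\ell=\lceil2\ln N\rceil$ shows that the relative remainder in (\ref{main}) vanishes almost surely.

The order $o(N)$ cannot be enlarged for a statement that is uniform over $\cR_T$. If $\dim\cG_T\ge\gamma N$, then $\cG_T$ contains a vector $\bs g$ of norm $\sqrt N$ with at least $\gamma N-1$ zero elements. For a large constant $L$, the error of $\br_0+L\bs g$ has variance of order $L^2$, while a fixed fraction of its elements is bounded independently of $L$. Such an error is not Gaussian.

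\subsection{Tap Coefficients}
We now relate the convolution rule to the original CAMP. Apply the latter to $\ty$ with fixed $\tau$, under the assumptions of~\cite{CAMP}. Its residual has the form (\ref{conv}), with coefficients $\alpha^\circ_{t,j}$ and $\alpha^\circ_{t,t}=1$. Define
\begin{equation*}
\bs h_j=\x_j+\A^\T\bs z_j-\x,\qquad\tilde{\bs q}_0=-\x,\qquad\tilde{\bs q}_j=\x_j-\x-\xi_{j-1}\bs h_{j-1},
\end{equation*}
where $\xi_j$ is the average derivative of the denoiser. We use the following consequence of \cite[Theorem~1]{CAMP} and \cite[Theorem~1]{BOCAMP}. For fixed $t$, the $\xi_j$ and $\alpha^\circ_{t,j}$ converge, the normalized Gram matrices of $(\bs h_j)_{j\le t}$ and $(\tilde{\bs q}_j)_{j\le t}$ converge, and $N^{-1}\ip{\bs h_i}{\tilde{\bs q}_j}\to0$ for all $i,j\le t$.

\begin{theorem}\label{thm2}
\begin{enumerate}
\item Suppose $2T+1<\mathrm{rank}\,\A<N-2T-1$. Under the convolution rule, almost surely, (\ref{taps}) has a solution for every $t\le T$ such that $\x\notin\cE_{2t}$.
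\item Fix $t$, and let $\x_1,\ldots,\x_t$ be generated by the original CAMP as above. Suppose that the two limiting Gram matrices are non-singular. Then (\ref{taps}) has a unique solution with probability tending to one, and $\alpha_{t,j}-\alpha^\circ_{t,j}=\op(1)$ for $j=0,\ldots,t$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For the first statement, put $k=2i-1$. Equation $i$ is void if $\e_k=\bs0$. Otherwise $\x\notin\cE_k$ implies $\n_k\ne\bs0$, and it suffices to show that the diagonal coefficient is non-zero. Condition on $\mathfrak G_k$, so that $\bs m=\V^\T\n_k$ is uniform on a sphere. Let $\hat\e$ be $\e_k$ before normalization. Both $\V^\T\hat\e$ and $\V^\T\Pi\bu_{2i}$ are affine in $\bs m$, so $\ip{\hat\e}{\Pi\bu_{2i}}$ is a polynomial of degree at most two in $\bs m$.

On the subspace orthogonal to $\V^\T\cW_{k-1}$ and $\V^\T\p$, the quadratic part of this polynomial is $-\ip{\bu_k}{\n_k}^2\|\B\bs m\|^2$. This subspace has codimension at most $2T+1$. It therefore contains unit vectors from both the kernel and the row space of $\B$, and $\|\B\bs m\|^2$ is not constant on its unit sphere. Adding the values at $\bs m$ and $-\bs m$ shows that the polynomial does not vanish identically on the sphere. Its zero set thus has probability zero.

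For the second statement, note that $\tilde{\bs q}_j\in\cW_{2j-1}$ and $\bs h_j\in\cW_{2j}$. The sequence $\tilde{\bs q}_0,\bs h_0,\ldots,\tilde{\bs q}_t,\bs h_t$ has a non-singular limiting Gram matrix. With probability tending to one, its Gram--Schmidt vectors are therefore $\pm\n_{-1},\ldots,\pm\n_{2t}$, and $\dim\cG_t=t$. The Gram--Schmidt coefficients are continuous at a non-singular Gram matrix. The asymptotic orthogonality hence gives $\|P_\cQ\bs h_j\|+\|P_\cH\tilde{\bs q}_j\|=\op(\sqrt N)$.

Let $\mathcal Z=\mathrm{span}\{\bu_0,\bu_2,\ldots,\bu_{2t}\}=\mathrm{span}\{\A^\T\bs z_0,\ldots,\A^\T\bs z_t\}$. We have $\|P_\cQ\A^\T\bs z_j+\tilde{\bs q}_j\|=\op(\sqrt N)$. Thus $\dim\mathcal Z=t+1$, and $P_\cQ$ is bounded below on $\mathcal Z$. In contrast, $\|P_\cQ P_{\cG_t}\|=\op(1)$ by Lemma~\ref{lem}. Counting dimensions gives the direct sum $\cE_{2t}=\mathcal Z+\cG_t$. Hence there is exactly one $\bu\in\mathcal Z$ with $\x+\bs h_t+\bu\in\cR_t$, which proves uniqueness.

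Applying (\ref{split}) to this point gives $\|P_\cQ\bu\|\le\op(1)(\sqrt N+\|\bu\|)$, and so $\|\bu\|=\op(\sqrt N)$. The coordinates of $\bu$ in the basis $(\A^\T\bs z_j)$ are therefore $\op(1)$. So are its coordinates $\alpha_{t,j}-\alpha^\circ_{t,j}$ in the basis $(\bu_{2j})$.
\end{IEEEproof}

\section{Comparison With OAMP/VAMP}
Gaussian errors need not be small. This section shows that the minimum-norm rule makes them as small as OAMP/VAMP does. Assume that $\lambda\le\bar\lambda$ for a constant $\bar\lambda$, and that $\|\x\|^2/N\to1$ in probability. Let $\w\sim\mathcal N(\bs0,\sigma^2\bs I_M)$ be independent of $(\B,\V,\x)$, with fixed $\sigma>0$. Let $T\to\infty$ and $\tau\to0$ with $T=o(N\tau^2)$. Define $a_t=N^{-1}\|\br_t-\x\|^2$ and, for $v\in[0,1]$,
\begin{equation}
J(v)=\frac1N\mathrm{Tr}\{\A^\T\A(\sigma^2\bs I+v\A^\T\A)^{-1}\},\qquad
\varphi_{\mathrm A}(v)=\frac1{J(v)}-v,\qquad
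\beta=\left(\frac{\bar\lambda}{\bar\lambda+2\sigma^2}\right)^2 .
\end{equation}
The function $\varphi_{\mathrm A}$ is the SE map of the linear module of OAMP/VAMP~\cite{VAMP,EP}. It satisfies $\varphi_{\mathrm A}(0)=\sigma^2$. It is non-decreasing, because $-J'\ge J^2$ by Jensen's inequality.

\begin{theorem}\label{thm3}
Use the minimum-norm rule with arbitrary denoisers. Then $\|\br_t\|$ is non-increasing in $t$, and, uniformly in $t\le T$,
\begin{equation}\label{T1}
a_t=N^{-1}\|\br_t\|^2-1+\op(1),\qquad a_t\ge\sigma^2-\op(1).
\end{equation}
For every fixed $t\ge1$,
\begin{align}
\frac{v_ta_{t-1}}{v_t+a_{t-1}}&\le\frac1N\|\x_t-\x\|^2+\op(1),\label{T2}\\
a_t&\le\beta a_{t-1}+(1-\beta)\varphi_{\mathrm A}(v_t)+\op(1).\label{T3}
\end{align}
\end{theorem}
\begin{IEEEproof}
For vectors, write $\bs a\approx\bs b$ if $\|\bs a-\bs b\|=\op(\sqrt N)$. Monotonicity holds because the spaces $\cG_t$ increase. Lemma~\ref{lem} and (\ref{split}) give $\ip{\x}{\br_t-\x}=\op(N)$ uniformly, which is the first part of (\ref{T1}).

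Let $\tw=\ty-\A\x$, whose elements have variance $\tilde\sigma^2=\sigma^2+2\tau^2$. The vector $\bz''=\bz_1-\tau\tw/\tilde\sigma^2$ is independent of $(\V,\B,\x,\tw)$. Apply (\ref{access}) without conditioning on $\w$. Since $\tilde\sigma\to\sigma$, every run with $K=O(T)$ satisfies
\begin{equation}\label{pw}
NP_{\cW_K}\p\approx\sigma^{-2}P_{\cW_K}\A^\T\tw .
\end{equation}
As $\|\A^\T\tw\|^2=N\sigma^2+\op(N)$, this implies $N\|P_{\cW_K}\p\|^2\le\sigma^{-2}+\op(1)$. Now $\ip{\p}{\br_t-\x}=1+\op(1)$ and the Cauchy--Schwarz inequality give the second part of (\ref{T1}).

Fix $t$ and abbreviate $v=v_t$, $\bar\x=\bar\x_t$, $\bs d=\x-\bar\x$, $\cE=\cE_{2t-1}$, and $\cE'=\cE_{2t}$. Define
\begin{equation*}
\bs\Omega=\sigma^2\bs I+v\A^\T\A,\qquad\bs L=\A^\T\A\bs\Omega^{-1},\qquad
\bu_*=\bs\Omega^{-1}\A^\T(\ty-\A\bar\x).
\end{equation*}
For the analysis only, stop the algorithm after step $2t$ and append the vectors $\bu_*,\bs L\bu_*,\bs L\bu_0,\ldots,\bs L\bu_{2t}$. These are filter steps, since their images under $\V^\T$ are functions of $\B$ and the history. Lemma~\ref{lem} and (\ref{pw}) apply to this extended run, for which $\cD=\cD_t$. Let $\cE^+$ be the span of all its vectors.

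We first show that
\begin{equation}\label{dp}
P_{\cE^+}\bs d\approx vNP_{\cE^+}\p .
\end{equation}
There is an orthogonal decomposition $\cE^+=\mathrm{span}\{\bs s^+\}\oplus\cG\oplus\cD$, with $\bs s^+=\br_0-P_\cG\br_0-\bar\x$, and $P_{\cE^+}\p=\bs s^+/\|\bs s^+\|^2$. By (\ref{L2}),
\begin{equation*}
P_\cG\bs d=P_\cG\x\approx\bs0,\qquad P_\cD\bs d=P_\cD(\x-\br_0)\approx\bs0,\qquad P_\cH\bs d=-P_\cH\bar\x\approx\bs0 .
\end{equation*}
In particular, $\ip{\bar\x}{\x}=\|\bar\x\|^2+\op(N)$. Hence $\|\bs d\|^2=N-\|\bar\x\|^2+\op(N)=Nv+\op(N)$. By (\ref{split}), also $\ip{\bs s^+}{\bs d}=\ip{\bs s^+}{\x}=Nv+\op(N)$. Since $1/\|\bs s^+\|=\|P_{\cE^+}\p\|=\Op(N^{-1/2})$, (\ref{dp}) follows.

Next, direct substitution gives
\begin{equation*}
\sigma^{-2}\A^\T\tw-\bu_*=\bs L(v\sigma^{-2}\A^\T\tw-\bs d).
\end{equation*}
The matrix $\bs L$ is symmetric and bounded, and maps $\cE''=\cE'+\mathrm{span}\{\bu_*\}$ into $\cE^+$. Thus (\ref{pw}) and (\ref{dp}) imply
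\begin{equation}\label{ustar}
\bu_*\approx\sigma^{-2}P_{\cE''}\A^\T\tw\approx NP_{\cE''}\p .
\end{equation}
Taking the inner product with $\bu_*$ yields
\begin{equation}\label{norm}
\|\bu_*\|^2=\sigma^{-2}\tw^\T\A\bs\Omega^{-1}\A^\T\tw+\sigma^{-2}\ip{\bs d}{\bs L\A^\T\tw}+\op(N)=NJ(v)+\op(N).
\end{equation}
To justify the last equality, first replace $v$ in $\bs\Omega$ and $\bs L$ by a constant. The quadratic term is then $NJ(v)+\op(N)$ by Chebyshev's inequality. The vector $\V^\T\bs L\A^\T\tw$ does not depend on $\V$, so (\ref{unif}) gives $\|P_\cQ\bs L\A^\T\tw\|=\Op(1)$. The bounds $\op(N)$ and $\op(\sqrt N)$ for these two quantities hold uniformly on $[0,1]$ by Lipschitz continuity in $v$. Together with $P_\cH\bs d\approx\bs0$, this proves (\ref{norm}).

We have exactly $P_\cE\p=\bs s_t/\|\bs s_t\|^2$ and $\|\bs s_t\|^2=\|\br_{t-1}\|^2-\|\bar\x\|^2$. The same identities hold for $\cE'$ with $\br_t$ in place of $\br_{t-1}$. By (\ref{T1}),
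\begin{equation}\label{prec}
N\|P_\cE\p\|^2=\frac1{v+a_{t-1}}+\op(1),\qquad N\|P_{\cE'}\p\|^2=\frac1{v+a_t}+\op(1).
\end{equation}
Since $\x_t,\bar\x\in\cE$, we have $\|\x_t-\x\|^2\ge\|\bs d\|^2-\|P_\cE\bs d\|^2$. Substituting (\ref{dp}) and (\ref{prec}) gives (\ref{T2}).

Finally, put $\hat\bu=NP_\cE\p$, so that $\hat\x_t=\bar\x+v\hat\bu$. Then
\begin{equation*}
\bs\Omega(\bu_*-\hat\bu)=\bu_{2t}-\sigma^2\hat\bu\in\cE' .
\end{equation*}
With $\alpha=2/(\bar\lambda+2\sigma^2)$, we have $\|\bs I-\alpha\bs\Omega\|^2\le\beta$. The point $\hat\bu+\alpha\bs\Omega(\bu_*-\hat\bu)$ lies in $\cE'$, so
\begin{equation*}
\|\bu_*-P_{\cE'}\bu_*\|^2\le\beta\|\bu_*-\hat\bu\|^2 .
\end{equation*}
By (\ref{ustar}), $\hat\bu\approx P_\cE\bu_*$ and $NP_{\cE'}\p\approx P_{\cE'}\bu_*$. Hence (\ref{norm}) and (\ref{prec}) turn this inequality into
\begin{equation*}
\frac1{v+a_t}\ge\frac\beta{v+a_{t-1}}+(1-\beta)J(v)-\op(1).
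\end{equation*}
Since $J(v)\ge1/(\sigma^2+\bar\lambda)$, convexity of the reciprocal gives (\ref{T3}).
\end{IEEEproof}

Now let $\x$ have i.i.d.\ elements distributed as $X$, with zero mean and unit variance. Let the empirical eigenvalue distribution of $\A^\T\A$ converge to a deterministic limit, and let $\varphi_{\mathrm A}$ denote the limiting map. For independent $Z\sim\mathcal N(0,1)$, define
\begin{equation*}
f(r;a)=\mathbb E[X\mid X+\sqrt aZ=r],\qquad
\varphi_{\mathrm B}(a)=\left(\frac1{\mathrm{mmse}(a)}-\frac1a\right)^{-1}\in(0,1],
\end{equation*}
where $\mathrm{mmse}(a)$ is the mean-square error of $f(\cdot;a)$. Assume that, for $a,a'$ in any compact subset of $(0,\infty)$, there is a constant $L$ with
\begin{equation}\label{reg}
|f(r;a)-f(r';a')|\le L\{|r-r'|+(1+|r|)|a-a'|\}.
\end{equation}
This holds for bounded priors and for the Bernoulli--Gaussian prior simulated in~\cite{CAMP}.

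The SE of Bayes-optimal OAMP/VAMP iterates $\varphi=\varphi_{\mathrm A}\circ\varphi_{\mathrm B}$ from $\varphi_{\mathrm A}(1)$. The derivative of $\mathrm{mmse}$ with respect to $1/a$ is minus the mean square of the posterior variance~\cite{Guo}, so $\varphi_{\mathrm B}$ is non-decreasing by Jensen's inequality. The SE therefore decreases to the largest fixed point $a_*$ of $\varphi$.

\begin{corollary}\label{cor2}
Use the minimum-norm rule with the element-wise denoisers $f_t=f(\cdot;\hat a_t)$, where $\hat a_t=\max\{\sigma^2,N^{-1}\|\br_t\|^2-1\}$. For every $\gamma>0$ there is $t_0$, independent of $N$, such that
\begin{equation}
\mathbb P\left(\max_{t_0\le t\le T}\frac1N\|\x_t-\x\|^2\le\mathrm{mmse}(a_*)+\gamma\right)\to1 .
\end{equation}
\end{corollary}
\begin{IEEEproof}
By (\ref{L1}), with probability tending to one, all $\|\br_t\|$ are at most $2\|\bu_0\|\le2(\bar\lambda+\sigma+1)\sqrt N$. By (\ref{T1}), $\hat a_t=a_t+\op(1)$ uniformly, and these numbers stay in a fixed compact subset of $(0,\infty)$.

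Apply Corollary~\ref{cor1}, conditionally on $(\B,\x,\w)$, to $\Phi(\bs h)=\|f(\x+\bs h;a)-\x\|/L$ for $a$ in a finite grid. Evaluate the Gaussian expectation by the law of large numbers and Gaussian concentration. This evaluation is uniform in the noise amplitude by Lipschitz continuity. Refining the grid and using (\ref{reg}) gives
\begin{equation}\label{mse}
N^{-1}\|\x_{t+1}-\x\|^2=\mathrm{mmse}(a_t)+\op(1)
\end{equation}
uniformly in $t<T$. For fixed $t$, (\ref{T2}) now implies $v_t\le\varphi_{\mathrm B}(a_{t-1})+\op(1)$, and (\ref{T3}) becomes
\begin{equation*}
a_t\le a_{t-1}-(1-\beta)\{a_{t-1}-\varphi(a_{t-1})\}+\op(1).
\end{equation*}
Fix $\gamma'>0$. The map $\varphi$ is bounded and continuous and has no fixed point above $a_*$. Hence $a-\varphi(a)$ has a positive lower bound on $[a_*+\gamma',\infty)$. With probability tending to one, $a_t$ thus falls below $a_*+\gamma'$ within a number of iterations independent of $N$. By (\ref{T1}) and the monotonicity of $\|\br_t\|$, it stays below $a_*+2\gamma'$ up to iteration $T$. The claim follows from (\ref{mse}), since $\mathrm{mmse}$ is continuous and non-decreasing.
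\end{IEEEproof}

\end{document}
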